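# On the Number of Steps in the Computation of Equilibrium Prices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1967 Scarf [11] gave an algorithm that searches a finite list of price vectors for an approximate competitive equilibrium. He reported that, on lists with up to $10^{16}$ members, it seldom looked at more than 1500. His proof of termination only excludes cycling, and does not explain this. It does allow any list in general position; the arithmetic grid of his experiments was adopted for convenience. This paper asks whether the freedom to choose the list can be used to turn the observation into a theorem.

For two large classes of exchange economies it can. We let each relative price run through a *geometric* progression with ratio $e^{1/D}$, and shift each progression at random by less than one term. Neither the algorithm nor the economy is altered. With $n$ commodities, the results are as follows.

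1. Suppose that the commodities are gross substitutes, that demand is smooth in a sense measured by a constant $K$, and that $R$ bounds the price ratios at which markets can come near to clearing. If $D\ge K\max(n,100K)$, the expected number of steps is at most $18\,n^2D\log R$, and every market is cleared to within $3K^2/D^2$ (Theorem 1). The order $n^2D$ is attained in an example.

2. Suppose that each consumer has a constant elasticity of substitution between $\frac12$ and $K$, so that gross substitutability may fail. After one small auxiliary consumer is added, the algorithm reduces all excess demands to $O(\eta)$ in an expected number of steps polynomial in $n$, $K$ and $1/\eta$ (Theorem 2).

3. The random shift cannot be omitted. For every fixed shift in general position there are demand functions, arbitrarily close to those of one Cobb–Douglas consumer, on which the algorithm takes at least $2^{n-4}$ steps (Theorem 3).

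A step costs one evaluation of demand and one pivot, in exact arithmetic.

To be specific about the model, we choose units so that the total stock is $\mathbf 1=(1,\dots,1)$, and write $F(v)$ for the vector of market demands at the prices $p_i=e^{v_i}$. We take $F$ to be positive and continuously differentiable. Homogeneity and Walras's law read

$$F(v+c\mathbf 1)=F(v),\qquad \sum_i p_i\,(F_i(v)-1)=0 .$$

Put $\|v\|=\max_i v_i-\min_i v_i$, and fix $K\ge1$ and $R\ge 2n$.

**Assumption 1.** $|\log F_i(v)-\log F_i(v')|\le K\|v-v'\|$.

**Assumption 2.** If $F_i(v)\le3$ for all $i$, then $\|v\|\le\log R$.

**Assumption 3.** For $k\ne i$ we have $\partial_kF_i>0$ and $|\log\partial_kF_i(v)-\log\partial_kF_i(v')|\le K\|v-v'\|$.

The first two are in force throughout; the third is dropped in Section 5. No lower bound is placed on the cross effects, so the economy may be arbitrarily ill conditioned.

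Some restriction on demand is to be expected, since methods that only evaluate a general mapping need exponentially many evaluations to find a fixed point [7]. Todd [14] showed that pivoting methods can be exponential even on affine problems. On the positive side, Saigal [10] bounded the steps of a related method on positive definite linear systems in terms of the condition number. Faenza, He and Sethuraman [6] gave a polynomial implementation of the companion algorithm for stable marriages.

The closest earlier work is that of Todd [13] and Renegar [9], to whom the idea of averaging over the position of a grid belongs. Todd counted the simplices met by a straight line. Renegar showed that this count approximates the expected number of pivots per unit length of a curve, once the mesh is below a threshold that depends on how well behaved the equations are. Our bounds concern the whole run, including its start along the boundary of the list, and Theorem 1 involves neither a condition number nor the length of an unknown curve. I know of no earlier polynomial bound for the price algorithm on either class of economies.

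Both classes are known to be tractable by convex methods [3, 4], so the point here is the behavior of Scarf's algorithm. The limits of our results reflect known obstacles. Approximating an equilibrium is PPAD-hard for every fixed rational elasticity strictly between $0$ and $\frac12$ [2]. We do not treat production, where an activity analysis model can imitate consumers with fixed proportions, and hence encode two-person games [5].

Section 2 describes the list, Section 3 states the main theorem, and Section 4 counts the steps. Section 5 treats complements, and Section 6 contains the examples.

## 2. A Geometric List of Prices

We first recall the algorithm. One is given a list of positive vectors on the unit simplex, *nondegenerate* in the sense that no two agree in any coordinate. To it are added $n$ slack vectors, the $i$th having coordinate $i$ equal to zero and the others greater than one. A set of $n$ vectors is *primitive* if no vector of the list exceeds their coordinatewise minimum in every coordinate. The matrix $B$ has the unit column $e_i$ for slack $i$ and, in an exchange economy, the column of market demands for each price vector.

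The algorithm starts with the slack basis of $By=\mathbf 1$, $y\ge0$. Its first primitive set consists of slacks $2,\dots,n$ and the price vector with the largest first coordinate. In a *step*, the member of the primitive set that is not in the basis is pivoted in. The vector whose column leaves is then removed from the primitive set and replaced. Ties are broken lexicographically. We stop when the first slack variable becomes zero, or when slack 1 enters the primitive set.

We use two facts from [11]. A replacement, when it exists, is unique. The algorithm terminates without repeating a basis.

Now fix an integer $D\ge100K^2$ and put $L=\lceil D\log R\rceil+3$. Let $\theta_2,\dots,\theta_n$ be independent and uniform on $[0,1]$. For $x\in\mathbb R^n$ define

$$v_1(x)=\frac{x_1}D,\qquad v_k(x)=\frac{x_k+\theta_k-L}{D}\quad(k\ge2),$$

$$N(x)=\sum_k e^{v_k(x)},\qquad \pi_k(x)=e^{v_k(x)}/N(x).$$

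The *geometric list* consists of the $(2L+1)^{n-1}$ vectors $\pi(m)$ with $m$ integral, $m_1=0$ and $0\le m_k\le 2L$. An equality $\pi_i(m)=\pi_i(m')$ with $m\neq m'$ is a nontrivial affine equation in the numbers $e^{\theta_k/D}$. The list is therefore nondegenerate with probability one.

**Definition.** Let $A=\{\sigma_1,\dots,\sigma_r\}\subseteq\{2,\dots,n\}$. A *chain* on $A$ is a sequence $m^0,\dots,m^r$ of indices of the list, with $m^h=m^{h-1}+e_{\sigma_h}$ and $m^0_k=0$ for $k\notin A$. Its *chain set* consists of $\pi(m^0),\dots,\pi(m^r)$ and the slacks $k\notin A\cup\{1\}$.

**Lemma 1.** *Every chain set is primitive.*

*Proof.* Put $\sigma_{r+1}=1$ and $m^{r+1}=m^0+\mathbf 1$. The function $N$ is strictly increasing, and $N(m+\mathbf 1)=e^{1/D}N(m)$. It follows that, for $0\le h\le r$, coordinate $\sigma_{h+1}$ is smallest over the chain set at $\pi(m^h)$.

Suppose that $\pi(m)$ exceeds all these minima. Adding an integer multiple of $\mathbf 1$ to $m$ leaves $\pi(m)$ unchanged, so we may assume that $N(m^g)\le N(m)<N(m^{g+1})$ for some $0\le g\le r$. For $k=\sigma_{h+1}$ we have

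$$e^{(m_k-m^0_k)/D}>N(m)/N(m^h).$$

The right side is at least $1$ if $h\le g$, and is always greater than $e^{-1/D}$. Hence $m_k\ge m^0_k+1$ if $h\le g$, and $m_k\ge m_k^0$ otherwise. Thus $m\ge m^{g+1}$ on $A\cup\{1\}$. For the other coordinates, $m_k\ge m_1\ge m_1^{g+1}=m_k^{g+1}$. So $N(m)\ge N(m^{g+1})$, a contradiction. ∎

Chains are simplices of Freudenthal's triangulation. On the arithmetic grid such a triangulation appears after a special rule for breaking ties among coordinates [8, 12]. Here no rule is needed. What matters more is that each link of a chain raises *one* price relative to all the others.

The replacements can now be read off.

- For $0<h<r$, removing $m^h$ interchanges $\sigma_h$ and $\sigma_{h+1}$.
- Removing $m^0$ brings in $m^r+e_{\sigma_1}$.
- Removing $m^r$ brings in $m^0-e_{\sigma_r}$, or slack $\sigma_r$ if $m^0_{\sigma_r}=0$.
- Removing slack $k$ brings in $m^r+e_k$.

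The first primitive set is the chain set with $r=0$. The algorithm therefore stays among chain sets, unless one of these rules calls for a coordinate above $2L$. We shall see that this does not happen.

Define

$$G(x)=\int_0^1F\big(v(\lfloor x+s\mathbf 1\rfloor)\big)\,ds .$$

This is the piecewise linear interpolation of demand on Freudenthal's triangulation, and $G(x+c\mathbf 1)=G(x)$. If $x$ and $x'$ lie in the convex hull of one chain, then $\|v(x)-v(x')\|\le1/D$, and Assumption 1 gives

$$e^{-K/D}\le G_i(x)/F_i(v(x'))\le e^{K/D}. \tag{1}$$

In particular we may take $x'=\lfloor x\rfloor$.

**Definition.** A pair $(x,t)$ with $x\ge0$ and $x_1=0$ is *balanced* if $G_k(x)\le t$ for all $k\ge2$, with equality when $x_k>0$. A commodity $k\ge2$ with $G_k(x)=t$ is *tight*. A balanced pair is *admissible* if also $G_1(x)\le t$.

Consider a solution of $By=\mathbf 1$, $y\ge0$, supported on a chain set and slack 1, whose weights $y_h$ on the price vectors are not all zero. Put

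$$t=1\Big/\sum y_h,\qquad x=t\sum y_hm^h .$$

Then $(x,t)$ is admissible, all of $A$ is tight, and $(x,t)$ determines $y$. During a step $x$ moves along a segment, so the algorithm traces a polygon starting from $x=0$.

**Lemma 2.** *(a) If $x\ge0$, $x_1=0$, and $G_k(x)\ge2$ whenever $x_k>0$, then $x_k\le2L-2$ for all $k$.*

*(b) If $(x,t)$ is admissible and $t\le2$, then $|v_k(\lfloor x\rfloor)|\le\log R$ and $2\le x_k\le 2L-2$ for $k\ge2$.*

*(c) If $(x,t)$ is admissible and $G_1(x)=t$, then $t<2$.*

*Proof.* Evaluate prices and demands at $v(\lfloor x\rfloor)$. In (a), we have $F_k\ge\frac32$ when $x_k>0$, by (1), while every other price is at most 1. Walras's law gives $\frac12\sum_{x_k>0}p_k\le n$. So $p_k\le R$, and $\lfloor x_k\rfloor\le L+D\log R\le2L-3$.

In (b), all demands are at most 3, and Assumption 2 applies. The bounds on $x_k$ follow from the choice of $L$.

In (c), suppose that $t\ge2$. Then also $F_1\ge\frac32$, with $p_1=1$, and every commodity in excess supply has price at most $1/R$. Walras's law gives $\frac12\le(n-1)/R$, which is false. ∎

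Every admissible pair thus has $x_k\le2L-2$. A new member of the chain exceeds $x$ by at most 2 in each coordinate, so the rules above never lead out of the list. The algorithm therefore ends with the first slack variable equal to zero. By (c) and (b), its final pair satisfies

$$G_i(x)=t\ \text{ for all } i,\qquad x_k\ge2\ \text{ for }k\ge2. \tag{2}$$

We take $\pi(x)$ as the output. It is proportional to a weighted geometric mean of the last primitive set. Since a weighted average of the $F_i$ equals 1, (1) and (2) give

$$e^{-2K/D}\le F_i(v(x))\le e^{2K/D}. \tag{3}$$

## 3. The Main Theorem

**Theorem 1.** *Let an exchange economy satisfy Assumptions 1–3, and let $D\ge K\max(n,100K)$. On the randomly shifted geometric list, the expected number of steps of Scarf's algorithm is at most*

$$18\,n^2D\log R .$$

*At the output, $|F_i-1|\le3K^2/D^2$ for every commodity.*

The theorem applies to consumers with constant elasticities of substitution (CES) at least equal to one. A CES consumer with elasticity $b$, tastes $a$ and holdings $\omega$ demands

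$$\xi_i=\frac{a_i\,p_i^{-b}\sum_k\omega_kp_k}{\sum_ka_kp_k^{1-b}} . \tag{4}$$

The logarithm of (4) has Lipschitz constant $\max(b,1)$ with respect to $\|\cdot\|$. For $k\ne i$,

$$\partial_k\xi_i=\xi_i\left(\frac{\omega_kp_k}{\sum_l\omega_lp_l}+(b-1)\frac{a_kp_k^{1-b}}{\sum_la_lp_l^{1-b}}\right),$$

whose logarithm has Lipschitz constant at most $2b$ when $b\ge1$. Such bounds are preserved when nonnegative functions are added.

Suppose that one consumer has $a_i\ge\alpha\sum_ka_k$ and $\omega_i\ge\eta$ for all $i$, with $\alpha,\eta>0$. His demand for the cheapest commodity is at least $\alpha\eta\,e^{\|v\|}$. So if all elasticities lie in $[1,\bar b]$, the assumptions hold with $K=2\bar b$ and $R=3/(\alpha\eta)$. The bound is then logarithmic in $1/(\alpha\eta)$ and independent of the number of consumers.

The accuracy is easily disposed of. Put $\delta=e^{K/D}-1\le1.01K/D$. By homogeneity and Assumption 1,

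$$\sum_{k\ne i}\partial_kF_i=-\partial_iF_i\le KF_i ,$$

and the derivative of $F_i$ in a direction $h$ is $\sum_{k\ne i}\partial_kF_i\,(h_k-h_i)$. By Assumption 3, the linear approximation to $F_i$ at $v(x)$ therefore errs by at most $\delta KF_i(v(x))/D$ at each member of the last chain. The linear terms average to zero, so (2) gives

$$|t-F_i(v(x))|\le1.01\,(K/D)^2F_i(v(x)).$$

A weighted average of the $F_i$ equals 1, and the stated accuracy follows.

To count the steps we need a definition and two lemmas, none of which uses Assumption 3.

**Definition.** For $1\le i<j\le n$, an *$(i,j)$-crossing* is an admissible pair in which $j$ is tight and $x_j-x_i$ is an integer.

Every step but the last ends at a crossing, because the new basis omits a member of the chain set. If it omits slack $k$, then $k$ is tight and $x_k-x_1=0$. If it omits $m^0$ or $m^r$, then $x_{\sigma_1}$ or $x_{\sigma_r}$, respectively, is an integer. If it omits another $m^h$, then $x_{\sigma_h}-x_{\sigma_{h+1}}$ is an integer.

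**Lemma 3.** *Fix a chain on $A$ and the shifts $\theta_k$, $k\notin A$. Consider the triples $(\theta_A,x,t)$ for which $x$ is in the hull of the chain, $(x,t)$ is admissible, and $A$ is tight. Suppose that on every such set $\theta_A$ is locally a Lipschitz function of $(x,t)$. Then, with probability one, every basis before the last is nondegenerate, and the number of steps is at most one more than the number of crossings.*

*Proof.* A degenerate basis before the last gives weight zero to two members of a chain set. If slack $k$ is one of them, then $k$ is tight, and we may replace the slack by $m^r+e_k$, again with weight zero. We thus obtain a chain on a tight set $A$, with $x$ in a face of dimension $|A|-2$. The pair $(x,t)$ then has only $|A|-1$ degrees of freedom, so $\theta_A$ lies in a null set. There are finitely many chains, and Fubini's theorem gives the first assertion. A nondegenerate basis is determined by $(x,t)$, and no basis is repeated. ∎

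We shall use the area formula: for a locally Lipschitz map between spaces of the same dimension, the integral of the number of preimages equals the integral of the absolute Jacobian.

**Lemma 4.** *Let $S$ be a positive integer. Let $Z$ be a set of triples $(\vartheta,s,d)$ in $[0,1]\times[0,S]\times\mathbb Z$, the difference of any two of which satisfies*

$$|\Delta d+\Delta\vartheta|\le|\Delta s|+\tfrac12|\Delta\vartheta| . \tag{5}$$

*Then the number of triples with first coordinate $\vartheta$ is bounded by a function of $\vartheta$ whose integral is at most $6S$.*

*Proof.* Restrict $s$ to an interval of length one. Then $|\Delta d|\le\frac52$, so $d$ takes at most three values. For each value, (5) makes $\vartheta$ a function of $s$ with Lipschitz constant 2. Extend this function to the whole interval. By the area formula, its number of preimages has integral at most 2. ∎

## 4. Counting the Steps

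In this section Assumption 3 holds. The integral defining $G$ shows that $G_k$ is strictly increasing in $x_l$ for every $l\ne k$. Interpolation on the geometric list thus preserves gross substitutability exactly.

**Lemma 5.** *Let $(x,t)$ and $(x',t')$ be balanced for the same $\theta$, with $t\ge t'$. Then $x\le x'$. If $t>t'$ and $j$ is tight at $(x,t)$, then $x_j<x_j'$.*

*Proof.* Suppose that $c=\max_l(x_l-x'_l)$ is positive and attained at $k$. Then $x_k>0$. Also $x\le x'+c\mathbf 1$, with equality in coordinate $k$ and strict inequality in coordinate 1. So

$$t=G_k(x)<G_k(x'+c\mathbf 1)=G_k(x')\le t',$$

a contradiction. For the second assertion, $x_j=x_j'$ would give $t=G_j(x)\le G_j(x')\le t'$. ∎

In particular, for each $j$ at most one balanced pair has $j$ tight and $x_j=0$. Apart from these $n-1$ pairs, we need only count $(i,j)$-crossings with $x_j>0$.

Lemma 5 does not by itself bound their number. The differences $x_j-x_i$ can oscillate while all coordinates rise, and Section 6 shows that they can do so exponentially often.

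On the hull of a chain on $A$, with the other shifts held fixed, write

$$D\,dG_A=-\overline M\,dx_A-M\,d\theta_A . \tag{6}$$

Here $M_{ik}$ is the average of $-\partial_kF_i$ over the members of the chain, with the weights that represent $x$. The entry $\overline M_{ik}$ is the average of the same derivative along the link that raises coordinate $k$.

The $i$th row sum of either matrix is an average of $\sum_{l\notin A}\partial_lF_i>0$ over points of the hull. For $M$ this follows from homogeneity. For $\overline M$ the sum first telescopes to a difference quotient between $m^0$ and $m^r$. Assumption 3 now gives the following.

> (∗) The matrices $M$ and $\overline M$ have negative off-diagonal entries and positive row sums. Their corresponding entries, and their corresponding row sums, agree to within a factor $1+\delta$.

A matrix with negative off-diagonal entries and positive row sums has a nonnegative inverse, whose $j$th column is largest in position $j$. Since $M$ is invertible, the implicit function theorem supplies the hypothesis of Lemma 3.

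We divide the crossings according to whether $t\ge2$ or $t\le2$. In the first range, Walras's law makes the equations well conditioned.

**Lemma 6.** *For each $t\ge2$ and each $\theta$ there is exactly one balanced pair $(x(t,\theta),t)$. Let only $\theta_j$ vary. The set where $x_j>0$ is an interval, and on it every coordinate of $x(t,\theta)+\theta_je_j$ has Lipschitz constant $\frac18$.*

*Proof.* Send each $x_k$, $k\ge2$, to the point of $[0,2L]$ nearest to $x_k+G_k(x)-t$. This map has a fixed point by Brouwer's theorem. By Lemma 2(a) no coordinate of that point equals $2L$, so it is balanced. It is unique by Lemma 5, and hence continuous in $\theta$ by compactness.

Let $x_j>0$, and let $x$ lie in the hull of a chain on a tight set $A$. By (6), the solution of the linear equations $G_A=t\mathbf 1$ belonging to this chain has derivative

$$\frac{\partial x_A}{\partial\theta_j}=-e_j+\overline M^{-1}(\overline M-M)e_j .$$

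Put $z=\overline M^{-1}e_j$. The vector of absolute values of $\overline Me_j$ is $2\overline M_{jj}e_j-\overline Me_j$. By (∗), each coordinate of the last term is therefore at most $2\delta\overline M_{jj}z_j$ in absolute value.

To bound $z_j$, evaluate $p$, $F$ and $M^0_{ik}=-\partial_kF_i$ at $v(m^0)$. Differentiating Walras's law gives $\sum_{i=1}^np_iM^0_{ik}=p_k(F_k-1)$. For $k\in A$ we have $F_k\ge1.98$ by (1), and so

$$\sum_{i\in A}p_iM^0_{ik}\ge0.49\,p_kF_k,\qquad \sum_{i\in A}p_i|M^0_{ik}|\le2p_kM^0_{kk}\le2Kp_kF_k .$$

Since $|\overline M_{ik}-M^0_{ik}|\le\delta|M^0_{ik}|$ and $\delta K\le0.0101$, we obtain $\sum_{i\in A}p_i\overline M_{ik}\ge0.4\,p_kF_k$. Hence

$$p_j=\sum_{i,k\in A}p_i\overline M_{ik}z_k\ge0.4\,p_jF_jz_j .$$

As $\overline M_{jj}\le(1+\delta)KF_j$, it follows that $2\delta\overline M_{jj}z_j\le6\delta K<\frac18$.

Now take any sequence $\theta_j'\to\theta_j$. Along a subsequence, the points $x(t,\theta')$ have the same support $A\ni j$ and lie in the hull of the same chain on $A$. By continuity, $x(t,\theta)$ also lies in this hull, with $A$ tight. Our estimate therefore bounds every limit of difference quotients. This proves the Lipschitz bound on each interval where $x_j>0$. On such an interval $x_j$ is decreasing, so the interval extends down to $\theta_j=0$, and there is only one. ∎

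**Lemma 7.** *The expected number of $(i,j)$-crossings with $t\ge2$ and $x_j>0$ is at most $24L$.*

*Proof.* Fix all shifts except $\theta_j$. To each such crossing assign

$$\vartheta=\theta_j,\qquad s=x_i+x_j+\theta_j\in[0,4L],\qquad d=x_j-x_i .$$

By Lemma 5, distinct crossings for the same $\theta$ have distinct values of $s$.

Take two crossings, with parameters $(t,\theta)$ and $(t',\theta')$, where $t\ge t'$. The vector $a=x(t',\theta)-x(t,\theta)$ is nonnegative. So $x_j(t',\cdot)$ is positive at both $\theta$ and $\theta'$, and Lemma 6 gives

$$\Delta x=a-\Delta\vartheta\,e_j+\rho,\qquad|\rho_k|\le\tfrac18|\Delta\vartheta| .$$

Thus $\Delta d+\Delta\vartheta=a_j-a_i+\rho_j-\rho_i$, while $\Delta s=a_j+a_i+\rho_j+\rho_i$. Since $|a_j-a_i|\le a_j+a_i$, inequality (5) holds, and Lemma 4 applies. ∎

For $t\le2$ the matrices may be nearly singular, and $\overline M^{-1}M$ need not be close to the identity. We compare minors instead, using a consequence of the all minors matrix tree theorem [1]:

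> For a matrix of order $n-1$ with nonpositive off-diagonal entries and positive row sums, each entry of the adjugate is a homogeneous polynomial of degree $n-2$, with nonnegative coefficients, in the row sums and the absolute values of the off-diagonal entries.

With $A=\{2,\dots,n\}$, statement (∗) and the bound $(1+\delta)^{n-2}\le e^{nK/D}\le e$ now give

$$(\det\overline M)\,(\overline M^{-1}\mathbf 1)_k\le e\,(\det M)\,(M^{-1}\mathbf 1)_k , \tag{7}$$

however small the determinants may be.

**Lemma 8.** *The expected number of $(i,j)$-crossings with $t\le2$ is at most $4eD\log R$.*

*Proof.* Put $\beta=v(\lfloor x\rfloor)$ and $u=x-\lfloor x\rfloor$, so that $\beta_1=u_1=0$. Then

$$G(x)=H(\beta,u):=\int_0^1F\big(\beta+\lfloor u+s\mathbf 1\rfloor/D\big)\,ds ,$$

and $H$ does not involve $\theta$. By Lemma 2(b), a crossing with $t\le2$ has $(\beta_2,\dots,\beta_n)$ in the cube $Q=[-\log R,\log R]^{n-1}$, and satisfies

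$$u_j=u_i,\qquad H_k(\beta,u)=t\quad(k\ge2). \tag{8}$$

Let $\nu(\beta)$ be the number of solutions $(u,t)$ of (8) with $0\le u_k<1$. As $\theta$ runs over the unit cube and $\lfloor x\rfloor$ over the integer vectors, $\beta$ covers almost every point once, with $d\theta=D^{n-1}d\beta$. The expectation in question is therefore at most $D^{n-1}\int_Q\nu\,d\beta$.

Now regard $t$ and the $n-2$ coordinates $u_k$, $k\ne1,j$, as the independent variables. The argument of Lemma 5, applied to $H(\cdot,u)$, shows that (8) has at most one solution $\beta$, and that its coordinates are nonincreasing in $t$. By the implicit function theorem this solution is locally Lipschitz, and on each simplex of the triangulation

$$d\beta=-M^{-1}\overline M\,\Big(\frac{du}D+c\,dt\Big),\qquad c=\overline M^{-1}\mathbf 1\ge0 .$$

In particular $\partial\beta/\partial t=-M^{-1}\mathbf 1$. Put $c_1=0$. Because $du_j=du_i$, the absolute Jacobian is

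$$D^{2-n}\,|c_j-c_i|\,\frac{\det\overline M}{\det M}\ \le\ e\,D^{2-n}\left(\Big|\frac{\partial\beta_i}{\partial t}\Big|+\Big|\frac{\partial\beta_j}{\partial t}\Big|\right),$$

where we have used $|c_j-c_i|\le c_j+c_i$ and (7).

For fixed $u$, integrate over those $t$ for which $\beta\in Q$. By monotonicity each of the two derivatives contributes at most $2\log R$. The free coordinates of $u$ range over a set of volume one. The area formula therefore gives $\int_Q\nu\,d\beta\le4eD^{2-n}\log R$. ∎

Since $D\ge100$ and $R\ge4$, we have $24L+4eD\log R\le36D\log R$. By Lemmas 3, 7 and 8, the expected number of steps is at most

$$1+(n-1)+\binom n2\,36D\log R\le18\,n^2D\log R .$$

Theorem 1 is proved.

## 5. Elasticities Down to One Half

When an elasticity is below one, commodities may be complements, and Lemma 5 is lost. A polynomial bound survives, though we make no attempt to keep its degree small.

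**Theorem 2.** *There is an absolute constant $c$ with the following property. Consider an exchange economy of CES consumers with elasticities in $[\frac12,K]$. Suppose that one of them owns $\eta>0$ of every commodity and spends equal amounts on all. Let $R=3n/\eta$ and $D\ge(KR)^c$. On the randomly shifted geometric list, the expected number of steps is at most $(KR)^cD$, and the output satisfies (3).*

Any CES economy with elasticities in this range can be brought to this form. For $\eta\le\frac12$, multiply all holdings by $1-\eta$ and add the special consumer. Take $D=\lceil(KR)^c\rceil$, where we may suppose $c\ge3$. By (3), the demands of the original economy at the output are at most $e^{2K/D}/(1-\eta)\le1+3\eta$. The expected number of steps is polynomial in $n$, $K$ and $1/\eta$, whatever the tastes, the holdings and the number of consumers.

*Proof.* Assumptions 1 and 2 hold by the remarks following (4). Write $X\lesssim Y$ if $X\le(KR)^CY$ for an absolute constant $C$, and let $|\cdot|$ be the Euclidean norm. All points used below have $v_1=0$ and $|v_k|\le\log R+1$. In this region $F_i\le\sum_kp_k/p_i\lesssim1$, and by (4) the first and second derivatives of $F$ are also $\lesssim1$ in absolute value.

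Put $z=F-\mathbf 1$ and $q_i=\sqrt{p_i}$, and let primes refer to a second price vector. We claim that

$$\sum_i(q_i-q_i')(q_iz_i-q_i'z_i')\le-\mu|q-q'|^2,\qquad\text{with } 1/\mu\lesssim1. \tag{9}$$

The threshold $\frac12$, and the use of powers of prices as variables, come from [3]. We use (9) only as a tool, and include its short proof.

By Walras's law, the left side of (9) equals $-\sum_iq_iq_i'(z_i+z_i')$. This is additive over consumers and linear in holdings. So consider a consumer who owns one unit of commodity $l$. Let $\rho_i=p_i'/p_i$, and let $\langle\cdot\rangle$ denote the average weighted by his budget shares at $p$. His contribution to $\sum_i q_iq_i'(z_i+z_i')$ is

$$p_l\left(\langle\rho^{1/2}\rangle+\rho_l\,\frac{\langle\rho^{1/2-b}\rangle}{\langle\rho^{1-b}\rangle}-2\rho_l^{1/2}\right).$$

For $b\ge\frac12$, Chebyshev's inequality for oppositely ordered sequences gives $\langle\rho^{1-b}\rangle\le\langle\rho^{1/2}\rangle\langle\rho^{1/2-b}\rangle$. The contribution is then nonnegative, by the inequality of the arithmetic and geometric means. The special consumer contributes

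$$\frac\eta n\sum_i\Big(|q|^2\frac{q_i'}{q_i}+|q'|^2\frac{q_i}{q_i'}\Big)-2\eta\,q\cdot q'\ \ge\ 2\eta\,(|q||q'|-q\cdot q')\ \ge\ \frac{\eta\,|q-q'|^2}{|q||q'|}.$$

The last step uses Lagrange's identity and $q_1=q_1'=1$. This proves (9).

Next regard the interpolation error $E=G(x)-F(v(x))$ as a function of $v=v(x)$ and $\theta$. It is continuous and piecewise smooth, and $|E|\lesssim1/D$. On each simplex, let $\overline J$ be the matrix of difference quotients of $F$ along the links, and $J$ the weighted average of its Jacobians at the vertices. Both are within $\lesssim1/D$ of the Jacobian $F'(v)$. The derivative of $E$ with respect to $v$ is $\overline J-F'(v)$, and with respect to $\theta$ it is $(J-\overline J)/D$. Hence

$$|E-E'|\lesssim\frac1D\Big(|v-v'|+\frac{|\theta-\theta'|}D\Big). \tag{10}$$

Take admissible pairs $(x,t)$ for $\theta$ and $(x',t')$ for $\theta'$, where the shifts differ only in commodities that are tight in both pairs. Then

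$$\sum_k(q_k-q_k')\big[q_k(G_k-t)-q_k'(G_k'-t')\big]\ge0 .$$

Indeed, a term vanishes if $k=1$ or if $k$ is tight in both pairs. Otherwise $\theta_k=\theta_k'$. In that case $q_k>q_k'$ implies $x_k>0$, and so $G_k-t=0\ge G_k'-t'$; the case $q_k<q_k'$ is symmetric.

Substituting $G=\mathbf 1+z+E$ and using (9), we find

$$(\mu+t-1)\,|q-q'|\le|q'|\,|t-t'|+\big|(q_kE_k-q_k'E_k')_k\big| .$$

At any prices some demand is at least 1, so (1) gives $t\ge1-K/D$. If $D$ exceeds a sufficiently high fixed power of $KR$, then $\mu+t-1\ge\mu/2$. The terms in $|v-v'|/D$ that arise from (10) and from $|E|\lesssim1/D$ can then be absorbed on the left. We obtain

$$D\,|v-v'|\le\kappa D\,|t-t'|+\tfrac14|\theta-\theta'|,\qquad\text{with }\kappa\lesssim1. \tag{11}$$

Since $\theta-\theta'=D(v-v')-(x-x')$, inequality (11) yields the hypothesis of Lemma 3.

Finally, fix all shifts except $\theta_j$, and assign to each $(i,j)$-crossing the triple $(\theta_j,\ 2\kappa Dt,\ x_j-x_i)$. By (11), distinct crossings for the same $\theta$ have distinct values of $t$. Since $\Delta d+\Delta\vartheta=D\,\Delta(v_j-v_i)$, (11) also gives (5). Moreover $t=G_j\lesssim1$, so Lemma 4 applies with $S\lesssim D$. Summing over the pairs $(i,j)$ completes the proof. ∎

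## 6. Two Examples

The first example shows that the factor $n^2D$ in Theorem 1 is of the right order. Let $n=2g+1$, and divide commodities $2,\dots,n$ into groups $U$ and $V$ of size $g$. There are two Cobb–Douglas consumers, who spend equally within each group, with the following budget shares.

| | Owns | Commodity 1 | Group $U$ | Group $V$ |
|---|---|---|---|---|
| Consumer 1 | commodity 1 | 1/4 | 1/2 | 1/4 |
| Consumer 2 | all the rest | 1/4 | 1/4 | 1/2 |

Assumptions 1–3 hold with $K=1$ and $R=6n$. Let $p_1=1$, and let $P$ be the sum of the other prices. At an admissible pair with $t\le2$, the equations

$$tg\,p_k=\tfrac12+\tfrac14P\quad(k\in U),\qquad tg\,p_l=\tfrac14+\tfrac12P\quad(l\in V)$$

hold up to factors $1+O(1/D)$, uniformly in $n$. The run passes through $t=2$, where $P\approx\frac35$ and $p_l/p_k\approx\frac{11}{13}$. It ends at $t\approx1$, where $P\approx3$ and $p_l/p_k\approx\frac75$.

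Since $\log\frac{91}{55}>\frac12$, each of the $g^2$ differences $x_l-x_k$ passes through at least $D/2-O(1)$ integers. With probability one the bases are nondegenerate. In this part of the run, $x$ is then interior to a simplex during each step and interior to a facet at each intermediate basis, so only one such passage occurs at a time. The number of steps is therefore at least

$$\tfrac18(n-1)^2\,\big(D-O(1)\big).$$

The second example shows what can happen when the economy is chosen after the list.

**Theorem 3.** *Let $n\ge4$, $K=2$, $R\ge4n$ and $D\ge400$, and fix any shift $\theta$ for which the geometric list is nondegenerate. There are smooth market demand functions, satisfying homogeneity, Walras's law and Assumptions 1–3, on which the algorithm takes at least $2^{n-4}$ steps. They may be taken arbitrarily close, with their first two derivatives, to those of a single Cobb–Douglas consumer.*

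*Proof.* Put $\theta_1=0$. Begin with one consumer who owns everything and has budget shares proportional to $e^{\theta_k/D}$. His demands satisfy the three assumptions with the constants $1$ and $3.01n$, so there is room to spare. At the vertices of the first cube, where $m_k\in\{0,1\}$, they have the form

$$F_k(v(m))=\phi(m)(1-\gamma m_k)\quad(k\ge2),\qquad\gamma=1-e^{-1/D},$$

with $\phi(m)>0$ independent of $k$.

For small $\varepsilon>0$ define

$$\psi_2=0,\qquad\psi_3(x)=\varepsilon(4x_2-2),\qquad\psi_{k+1}(x)=\varepsilon\big(2|x_k-x_2|-\varepsilon^{k-2}\big)\quad(3\le k<n).$$

Each $\psi_k$ is affine on every simplex of the cube. Using fixed smooth bump functions of the relative prices, change the values at the vertices to

$$F_k(v(m))=\phi(m)\big(1-\gamma(m_k-\psi_k(m))\big),$$

and adjust $F_1$ to preserve Walras's law. The change has compact support in relative prices, and tends to zero with its derivatives as $\varepsilon\to0$. Assumptions 1–3 therefore hold for small $\varepsilon$.

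Let $T(s)=2|s|-1$ be the tent map of $[-1,1]$. For $\frac14\le\tau\le\frac34$, define a point $X(\tau)$ of the open cube by

$$X_2=\tau,\qquad X_k=\tau+\varepsilon^{k-2}\,T^{k-3}(4\tau-2)\quad(k\ge3).$$

Then $X_k-\psi_k(X)=\tau$ for all $k\ge2$. Write $X=\sum\lambda_hm^h$ as a convex combination of a chain, and let $x(\tau)$ be the combination with weights proportional to $\lambda_h/\phi(m^h)$. For every $k\ge2$,

$$G_k(x(\tau))=\frac{1-\gamma\tau}{\sum_h\lambda_h/\phi(m^h)} ,$$

so $x(\tau)$ belongs to a balanced pair.

The reweighting is a homeomorphism of the cube that preserves every face of the triangulation. Hence $x(\tau)$ is a simple curve, on which $x_n-x_2$ has the sign of $T^{n-3}(4\tau-2)$. Mark $2^{n-3}+1$ successive points of the curve at which this sign alternates.

By Lemma 5, the balanced points are totally ordered, and each is determined by its sum $\sum x_k$. This sum is therefore strictly monotone along the curve. The polygon traced by the algorithm consists of balanced points. It starts at $0$, and by (2) it ends beyond the first cube, so it contains the whole curve.

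If one segment of the polygon contained three marked points, it would contain three successive ones. This is impossible, because $x_n-x_2$ is affine on the segment. There are therefore more than $2^{n-4}$ segments. ∎

For $D\ge\max(2n,400)$, Theorem 1 applies to these same demand functions. With $R=4n$ and $D$ of order $n$, drawing the shift afresh moves each relative price in the list by a factor of at most $e^{1/D}$, and reduces the work from $2^{n-4}$ steps to an expected $O(n^3\log n)$.

Our proofs do not cover the arithmetic grid on which the original experiments were made. Whether a random shift gives a comparable bound there remains open.

## References

1. Chaiken, S., "A Combinatorial Proof of the All Minors Matrix Tree Theorem," *SIAM Journal on Algebraic and Discrete Methods*, Vol. 3, 1982.
2. Chen, X., D. Paparas and M. Yannakakis, "The Complexity of Non-Monotone Markets," *Journal of the ACM*, Vol. 64, 2017.
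3. Codenotti, B., B. McCune, S. Penumatcha and K. Varadarajan, "Market Equilibrium for CES Exchange Economies: Existence, Multiplicity, and Computation," *Proceedings of FSTTCS*, 2005.
4. Codenotti, B., S. Pemmaraju and K. Varadarajan, "On the Polynomial Time Computation of Equilibria for Certain Exchange Economies," *Proceedings of SODA*, 2005.
5. Codenotti, B., A. Saberi, K. Varadarajan and Y. Ye, "Leontief Economies Encode Nonzero Sum Two-Player Games," *Proceedings of SODA*, 2006.
6. Faenza, Y., C. He and J. Sethuraman, "Scarf's Algorithm and Stable Marriages," arXiv:2303.00791, 2023.
7. Hirsch, M. D., C. H. Papadimitriou and S. A. Vavasis, "Exponential Lower Bounds for Finding Brouwer Fixed Points," *Journal of Complexity*, Vol. 5, 1989.
8. Kuhn, H. W., "Simplicial Approximation of Fixed Points," *Proceedings of the National Academy of Sciences*, Vol. 61, 1968.
9. Renegar, J., "Rudiments of an Average Case Complexity Theory for Piecewise-Linear Path Following Algorithms," *Mathematical Programming*, Vol. 40, 1988.
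10. Saigal, R., "Computational Complexity of a Piecewise Linear Homotopy Algorithm," *Mathematical Programming*, Vol. 28, 1984.
11. Scarf, H., "On the Computation of Equilibrium Prices," in *Ten Economic Studies in the Tradition of Irving Fisher*, Wiley, 1967.
12. Scarf, H., with T. Hansen, *The Computation of Economic Equilibria*, Yale University Press, 1973.
13. Todd, M. J., "On Triangulations for Computing Fixed Points," *Mathematical Programming*, Vol. 10, 1976.
14. Todd, M. J., "On the Computational Complexity of Piecewise-Linear Homotopy Algorithms," *Mathematical Programming*, Vol. 24, 1982.
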